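# The Price of Strategy-Proofness in Categorized Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a basic categorized domain, $n$ agents share $n$ items in each of $p\ge2$ categories, and every agent receives one item per category. Whatever the agents' rankings of the $n^p$ bundles, some allocation spares every agent her $n^{p-1}-1$ worst bundles. We prove that, for unrestricted preferences and any $n\ge2$, no strategy-proof mechanism can always spare every agent even her single worst bundle. We assume no efficiency, neutrality or non-bossiness, and the result extends to truthful-in-expectation mechanisms with payments.

Randomization nevertheless removes almost all of the obstruction. Fix $p\ge2$ and $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $1\le b\le(1-\varepsilon)(n-1)^{p-1}$. We construct an ordinal mechanism without payments that is strategy-proof in the sense of stochastic dominance. At every profile, the probability that it gives some agent one of her $b$ worst bundles is at most $(b/(n-1)^{p-1})^n$. For fixed $p$ and $b$, the best achievable probability is $n^{-\Theta(n)}$. In the same parameter range, if there are only $n-1$ agents, so that each category has one spare item, the probability can be made zero.

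## 1. Introduction

Suppose that ten teaching assistants must each be given one of ten courses and one of ten time slots. Each assistant may rank the hundred (course, slot) pairs in any way. The department would like to make a modest promise: nobody will get the pair she ranks last. There is room for this promise, because at every profile all assistants can be spared their last nine pairs. Can it be kept by a mechanism under which nobody gains by lying?

This is a *basic categorized domain allocation problem (basic CDAP)*, as formulated by Mackin and Xia [14]. They proved that a strategy-proof, non-bossy and category-wise neutral mechanism must be a serial dictatorship. Serial dictatorships have the worst possible *egalitarian rank*: the last agent may get her last choice. Mackin and Xia therefore proposed sequential mechanisms that have better rank guarantees but give up strategy-proofness.

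Their theorem leaves three ways in which one might hope to have both properties.

- *Dropping the other axioms.* Non-bossiness, which they considered the least natural of their axioms, excludes a large and poorly understood class of mechanisms.
- *Randomizing.* They listed the rank efficiency of randomized mechanisms as a direction for future work.
- *Using cardinal reports or payments.* Both enlarge the class of truthful mechanisms.

**Our Contributions.** Let $N=n^p$ be the number of bundles. The *$b$-risk* of a mechanism is the probability, in the worst case over profiles, that some agent receives one of her $b$ worst bundles. Without incentive constraints, the $b$-risk can be zero if and only if $b<n^{p-1}$.

First, we show that the three approaches cannot keep the promise, even in combination. With unrestricted preferences and any $n,p\ge2$, every truthful mechanism has $b$-risk at least
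$$\frac1N\Big(\frac{b}{4N}\Big)^{2(n-1)}$$
for all $1\le b\le N$ (Theorem 1). In particular, **every deterministic strategy-proof mechanism has the same worst-case egalitarian rank as a serial dictatorship.** The proof needs no characterization of truthful mechanisms. It averages the feasibility constraint against a prior with some negative weights. The same argument applies to public decisions, and to any problem in which all indivisible goods must be allocated and valuations are unrestricted (Corollary 1).

Second, we introduce *relay mechanisms*, which are randomized, ordinal and exactly strategy-proof. For fixed $p\ge2$ and $\varepsilon\in(0,1)$, large $n$, and $b\le(1-\varepsilon)(n-1)^{p-1}$, they have $b$-risk at most
$$\Big(\frac{b}{(n-1)^{p-1}}\Big)^n$$
(Theorem 3). They thus exclude nearly as many bundles as any mechanism can, except on an exponentially unlikely event. For fixed $p$ and $b$, our two bounds agree up to a constant factor in the exponent.

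Third, in the same parameter range, one spare item per category removes the risk entirely (Theorem 4). The number of excluded bundles is then of the optimal order $n^{p-1}$, whereas serial dictatorships and lotteries over them exclude only $2^p-1$. Both constructions rest on an exact decomposition theorem for fractional allocations of bundles (Theorem 2).

**Related Work and Discussions.** The closest result is that of Mackin and Xia [14], which implies our deterministic conclusion under two additional axioms. Dictatorship theorems for bundles by Pápai [18], Hatfield [13], and Monte and Tumennasan [15] assume non-bossiness together with efficiency or a range condition. Root and Ahn [21] assume efficiency and group strategy-proofness when there are more than two agents. Babaioff and Manaker Morag [2] dispense with efficiency but retain neutrality and non-bossiness, and they ask for fairness impossibilities under fewer assumptions. Several of these results hold on restricted preference domains, which our theorem does not cover.

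With two agents, a basic CDAP is a voting problem, and the qualitative ordinal case of Theorem 1 follows from Gibbard's characterization [9]. Amanatidis et al. [1] characterize truthful mechanisms that allocate all goods to two additive agents. To our knowledge, Theorem 1 is new for $n\ge3$ even for deterministic mechanisms. Serizawa and Weymark [22] rule out minimum consumption guarantees in exchange economies, assuming efficiency. Bogomolnaia, Holzman and Moulin [4] study rank guarantees without requiring dominant strategies.

Our lower bound uses the indirect utility of a truthful mechanism, as in Rochet [20]. Signed sums over profiles appear in impossibility results for budget balance [10, 24]; see also the sink theorem of Nath and Sandholm [17]. Signed distributions over rankings are studied by Dogan and Yildiz [7]. The new ingredient here is a signed prior that cancels every truthful single-agent mechanism that avoids the agent's worst alternative.

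Relay mechanisms assign the imbalance caused by one agent's report to other agents. For money, this idea appears in [5] and in redistribution mechanisms with exponentially small waste [11, 16]. For bundles there is an additional difficulty, because fractional allocations need not be lotteries over allocations [12]. Approximate decompositions are classical [19], and we use the random greedy process analyzed by Spencer [23]. Our incentive argument requires an exact decomposition.

## 2. Categorized Domains and Rank Guarantees

**Definition 1** ([14]). A *basic CDAP* has $n\ge2$ agents and $p\ge2$ disjoint categories $D_1,\dots,D_p$, each with $n$ items labeled $1,\dots,n$. The set of *bundles* is $\mathfrak D=D_1\times\dots\times D_p$, and $N=|\mathfrak D|=n^p$. An *allocation* gives each agent a bundle and uses every item exactly once.

Agents care only about their own bundles. We consider three classes of mechanisms.

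- A deterministic mechanism maps each profile $P=(R_1,\dots,R_n)$ of linear orders over $\mathfrak D$ to an allocation. It is *strategy-proof* if no agent can ever obtain a better bundle by misreporting.
- A randomized ordinal mechanism maps each such profile to a lottery over allocations. It is *sd-strategy-proof* if, for every $k$ and all reports of the others, truthful reporting maximizes an agent's probability of receiving one of her top $k$ bundles.
- A cardinal mechanism maps valuations $v_1,\dots,v_n\in\mathbb R^{\mathfrak D}$ to a lottery over allocations and a real expected payment for each agent. It is *truthful* (in expectation) if truthful reporting always maximizes expected value minus expected payment. We impose no other condition on payments.

Each class is contained in the next. To view an ordinal mechanism as a cardinal one, break ties in a fixed way and charge nothing. The result is truthful because a valuation is a constant plus a nonnegative combination of the indicators of its top-$k$ sets.

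**Definition 2.** For a positive integer $b$, a bundle $x$ is *$b$-bad* for a valuation $v$ if $|\{y:v(y)\le v(x)\}|\le b$. For a linear order, the $b$-bad bundles are the last $b$. The *$b$-risk* of a mechanism $f$ is
$$\operatorname{Risk}_b(f)=\sup_P\ \Pr[\text{some agent receives a $b$-bad bundle in }f(P)].$$

Viewing an ordinal mechanism as a cardinal one does not change its risk. For a deterministic ordinal mechanism the risk is $0$ or $1$. It is $0$ exactly when the *worst-case egalitarian rank*, the largest rank that any agent ever receives, is at most $N-b$.

**Proposition 1.** *Without incentive constraints, a mechanism with $b$-risk zero exists if and only if $b<n^{p-1}$.*

**Proof.** In a uniformly random allocation, the expected number of agents with $b$-bad bundles is at most $nb/N$. If $b<n^{p-1}$, this is less than one, so some allocation has no such agent. Conversely, let all agents rank last the $n^{p-1}$ bundles that contain a fixed item. Somebody must receive that item. ∎

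**Example 1.** Suppose all agents rank the bundles lexicographically, with smaller labels preferred. Every serial dictatorship hands out $(1,\dots,1),\dots,(n,\dots,n)$, so every lottery over serial dictatorships has $1$-risk equal to one. The uniformly random allocation ignores all reports and has $b$-risk $b/n^{p-1}$ for $b\le n^{p-1}$. □

## 3. An Impossibility Theorem

**Theorem 1.** *For any $n,p\ge2$ and $1\le b\le N$, every truthful mechanism $f$ for the basic CDAP satisfies*
$$\operatorname{Risk}_b(f)\ge\frac1N\Big(\frac b{4N}\Big)^{2(n-1)}.$$
*In particular, at some profile $f$ gives some agent her unique worst bundle with positive probability. Every deterministic strategy-proof mechanism has worst-case egalitarian rank $n^p$.*

**Proof.** We will number the bundles so that the numbers in every allocation have the same positive sum. We then find a signed prior under which any agent who is protected from her worst bundles receives expected number zero, whatever the others report. Hence not all agents can be protected. Two lemmas make this argument quantitative.

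The first concerns one agent with a nonempty set of alternatives $X\subseteq\{1,\dots,N\}$, for an arbitrary integer $N\ge2$. A *single-agent mechanism* assigns to each $v\in\mathbb R^X$ a lottery $q_v$ over $X$ and a payment $\pi_v$. Write
$$\bar z(v)=\sum_{z\in X}z\,q_v(z).$$

**Lemma 1.** *Let $1\le b\le N$, $0<\lambda<b^2/(8N)$ and $\delta>0$. There is a finitely supported function $\rho:\mathbb R^X\to\mathbb R$ with*
$$\sum_v\rho(v)=\lambda,\qquad\sum_v|\rho(v)|\le2N,$$
*and with the following property. If a truthful single-agent mechanism always gives each $b$-bad alternative probability at most $r$, then*
$$\Big|\sum_v\rho(v)\bar z(v)\Big|\le\lambda r\,\frac{N(N+1)}2+\delta.$$

It is essential that $\rho$ does not depend on the mechanism.

**Proof.** For $k\in\{0,\dots,N\}$ and $t\in\mathbb R$, define a valuation on $X$ by
$$v_{k,t}(z)=\frac{z^2}2-tz+\lambda z\,\mathbf 1[z\le k].$$
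As $t$ increases, the minimum of this valuation sweeps across the alternatives. We will raise the value of each alternative $k$ by $\lambda k$ as the minimum passes it. Together, these changes amount to a shift of $t$:
$$v_{N,N}=v_{0,N-\lambda}.\tag{1}$$

**Step 1: the prior.** Fix an integer $L\ge2N^2/\delta$. For $\alpha<\beta$, put $\Delta=(\beta-\alpha)/L$. Let $\sigma_k[\alpha,\beta]$ place weight $\Delta$ on each valuation $v_{k,\alpha+i\Delta}$, for $0\le i<L$. Define
$$\rho=\sum_{k=1}^{N-1}\sigma_k[k,k+1]-\sigma_0[1,N-\lambda].$$
This is well defined because $\lambda<N/8<N-1$. The total weight is $(N-1)-(N-1-\lambda)=\lambda$, and the total absolute weight is at most $2N$.

**Step 2: telescoping.** Let $h(v)=\langle q_v,v\rangle-\pi_v$. The two incentive constraints between valuations $v$ and $w$ give
$$\langle q_v,w-v\rangle\le h(w)-h(v)\le\langle q_w,w-v\rangle.\tag{2}$$
In particular,
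$$\Delta\,\bar z(v_{k,t+\Delta})\le h(v_{k,t})-h(v_{k,t+\Delta})\le\Delta\,\bar z(v_{k,t}).$$
Sum these inequalities over $t=\alpha+i\Delta$. The left and right sums differ by at most $\Delta N$. Hence the sum of $\bar z$ against $\sigma_k[\alpha,\beta]$ is within $(\beta-\alpha)N/L$ of $h(v_{k,\alpha})-h(v_{k,\beta})$.

It follows that $\sum_v\rho(v)\bar z(v)$ is within $2N^2/L\le\delta$ of
$$\sum_{k=1}^{N-1}\big[h(v_{k,k})-h(v_{k,k+1})\big]-h(v_{0,1})+h(v_{0,N-\lambda}).$$
By (1), this expression equals
$$\sum_{k=1}^N\big[h(v_{k,k})-h(v_{k-1,k})\big].\tag{3}$$

**Step 3: the remaining terms.** If $k\notin X$, the $k$-th term of (3) is zero. If $k\in X$, its two valuations differ only at $k$, where they differ by $\lambda k$. By (2), the term lies between $0$ and $\lambda k\,q_{v_{k,k}}(k)$.

For every $z\in X$,
$$v_{k,k}(z)-v_{k,k}(k)\ge\frac{(z-k)^2}2-\lambda N>\frac{(z-k)^2-b^2/4}{2}.$$
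Thus $v_{k,k}(z)\le v_{k,k}(k)$ implies $|z-k|<b/2$, which holds for at most $b$ integers $z$. So $k$ is $b$-bad for $v_{k,k}$, and $q_{v_{k,k}}(k)\le r$. Therefore (3) lies between $0$ and $\lambda rN(N+1)/2$. ∎

A *constant-sum problem* consists of an integer $N\ge2$, sets $X_1,\dots,X_n\subseteq\{1,\dots,N\}$, and a nonempty set of feasible outcomes $(z_1,\dots,z_n)\in X_1\times\dots\times X_n$, all with the same sum $s$. Note that $s>0$. Agent $j$ receives $z_j$ and may have any valuation on $X_j$. Truthfulness and risk are defined as before.

**Lemma 2.** *For $1\le b\le N$, every truthful mechanism for a constant-sum problem has $b$-risk at least*
$$\frac{2s}{nN(N+1)}\Big(\frac b{4N}\Big)^{2(n-1)}.$$

**Proof.** Let $r$ be the $b$-risk, and let $\rho_j$ be given by Lemma 1 for $X_j$. Write $\bar z_j(v_1,\dots,v_n)$ for the expected number received by agent $j$. Feasibility gives $\sum_j\bar z_j=s$ at every profile. Multiplying by $\prod_i\rho_i(v_i)$ and summing over the finite support yields
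$$s\lambda^n=\sum_{j=1}^n\ \sum_{v_{-j}}\Big(\prod_{i\ne j}\rho_i(v_i)\Big)\sum_{v_j}\rho_j(v_j)\,\bar z_j(v_j,v_{-j}).$$
For each fixed $v_{-j}$, agent $j$ faces a truthful single-agent mechanism that gives each $b$-bad alternative probability at most $r$. Lemma 1 bounds every innermost sum in absolute value, so
$$s\lambda^n\le n(2N)^{n-1}\Big(\lambda r\,\frac{N(N+1)}2+\delta\Big).$$
Let $\delta\to0$, and then let $\lambda\uparrow b^2/(8N)$. ∎

To finish, give the bundle $x=(x_1,\dots,x_p)$ the number $1+\sum_i(x_i-1)n^{i-1}$. This is a bijection from $\mathfrak D$ to $\{1,\dots,N\}$. Every item is used once, so the numbers in any allocation add up to
$$s=n+\frac{n(n-1)}2\sum_{i=1}^pn^{i-1}=\frac{n(N+1)}2.$$
Lemma 2 gives the stated bound. The remaining assertions are the case $b=1$. ∎

**Corollary 1.** *In each of the following settings, with $n\ge2$ agents, every truthful mechanism has a profile at which some agent receives her unique worst alternative with positive probability.*

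1. *A nonempty finite set of indivisible goods must be completely allocated, subject to any further feasibility constraints. Each agent has an unrestricted valuation over the sets she can receive.*
2. *One of $m\ge2$ public alternatives must be chosen, and valuations are unrestricted.*

**Proof.** In the first setting, label the goods $0,1,\dots$ and give a set $S$ the number $1+\sum_{g\in S}2^g$. In the second, give alternative $a\in\{1,\dots,m\}$ the number $a$ for each agent $j<n$, and the number $(n-1)(m+1-a)$ for agent $n$. Both are constant-sum problems, so Lemma 2 applies. ∎

**Remarks.** For deterministic voting without payments, part 2 follows from the Gibbard–Satterthwaite theorem [8]. The corollary shows that lotteries and payments together still cannot give each voter a single veto, however many alternatives there are.

Some richness of preferences is necessary in Theorem 1. For additive valuations, run a serial dictatorship in each category, using opposite orders in the first two. This mechanism is truthful and has $1$-risk zero, because every agent has at least two choices in some category.

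## 4. Relay Mechanisms

We now construct mechanisms with small risk. This section specifies the weight that each agent receives on each bundle. The next section turns these weights into a lottery over allocations.

A natural first attempt gives every agent equal weight on all but her last $b$ bundles. This has the right incentives, but some items are then used more than others. We let a second agent absorb the imbalance. She also rejects some bundles, which leaves a smaller imbalance for a third agent, and so on.

For $y\in\mathfrak D$, let $\Gamma(y)$ be the set of bundles that share at least one item with $y$. Put
$$K=(n-1)^{p-1},\qquad G=|\Gamma(y)|=N-(n-1)^p,\qquad\theta=b/K,$$
and assume $1\le b<K$. Note that $G\ge n^{p-1}>b$.

For a set $S$ of at least $b$ bundles, let $W_j(S)$ consist of the last $b$ members of $S$ in agent $j$'s report, and let $A_j(S)=S\setminus W_j(S)$. We write $\mathbf 1_S$ for the indicator function of $S$.

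> **Protocol 1: the relay along an ordering $(j_0,\dots,j_{n-1})$ of the agents.**
>
> 1. Agent $j_0$ keeps $a_0=\mathbf 1_{A_{j_0}(\mathfrak D)}$ and passes on $w_0=\mathbf 1_{W_{j_0}(\mathfrak D)}$.
> 2. For $t=1,\dots,n-2$, agent $j_t$ keeps $a_t$ and passes on $w_t$, where
> $$a_t=\frac1K\sum_yw_{t-1}(y)\,\mathbf 1_{A_{j_t}(\Gamma(y))},\qquad w_t=\frac1K\sum_yw_{t-1}(y)\,\mathbf 1_{W_{j_t}(\Gamma(y))}.$$
> 3. Agent $j_{n-1}$ keeps $a_{n-1}=\frac1K\sum_yw_{n-2}(y)\,\mathbf 1_{\Gamma(y)}$. We set $w_{n-1}=0$.

The *mass* of a function on $\mathfrak D$ is the sum of its values. Its *load* on an item is the sum of its values over the bundles containing that item. A function is *balanced* if all items have the same load.

**Proposition 2.** *Every relay has the following properties.*

1. *The masses of $a_0$, of $a_t$ for $1\le t\le n-2$, and of $a_{n-1}$ are respectively $N-b$, $(G-b)\theta^t$ and $G\theta^{n-1}$.*
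2. *For all $t$ and $x$, $0\le a_t(x)\le\theta^t$. If $t\le n-2$, then $a_t$ vanishes on the $b$-bad bundles of $j_t$.*
3. *The function $\sum_ta_t$ is balanced.*
4. *If $U$ is the set of the true top $k$ bundles of $j_t$, then her truthful report maximizes $\sum_{x\in U}a_t(x)$.*

**Proof.** By induction, $w_t$ has mass $b\theta^t$ for $t\le n-2$. So for $t\ge1$ the coefficients $w_{t-1}(y)/K$ add up to $\theta^t$. This proves part 1 and the bounds in part 2. Every member of $A_j(S)$ is ranked above at least $b$ bundles, which proves the rest of part 2.

The load of $\mathbf 1_{\Gamma(y)}$ is $n^{p-1}$ on each item of $y$, and $n^{p-1}-K$ on every other item. Hence $\frac1K\mathbf 1_{\Gamma(y)}-\mathbf 1_{\{y\}}$ is balanced. Therefore $a_t+w_t-w_{t-1}$ is balanced for $t\ge1$. So is $a_0+w_0=\mathbf 1_{\mathfrak D}$. Adding these functions proves part 3.

For part 4, note that $w_{t-1}$ depends only on the reports of earlier agents. For every set $S$ and every report,
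$$|A_j(S)\cap U|\le\min\{|S|-b,\ |S\cap U|\},$$
with equality for the truthful report. This covers $t\le n-2$. The last agent's report is not used. ∎

We run the relay along each of the $n$ cyclic shifts of $(1,\dots,n)$. Every agent occupies each position once. Regardless of the reports, she keeps total mass
$$Z=N-b+(G-b)\sum_{t=1}^{n-2}\theta^t+G\theta^{n-1}.$$
Let $\mu_P(j,x)$ be the total weight that agent $j$ keeps on bundle $x$ at profile $P$, divided by $Z$. A *relay mechanism* is a mechanism that gives $x$ to $j$ with probability $\mu_P(j,x)$, for all $P$, $j$ and $x$.

**Example 2.** Let $n=3$, $p=2$ and $b=1$, and suppose everyone ranks $11$ last. In each relay, the first agent keeps weight $1$ on the other eight bundles. The second keeps weight $1/2$ on $12,13,21,31$. The third keeps weight $1/4$ on these four bundles and on $11$.

Thus $Z=45/4$. Each agent has normalized weight $1/45$ on $11$, weight $7/45$ on each of $12,13,21,31$, and weight $4/45$ on each remaining bundle. Her load on every item is $1/3$. □

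## 5. Rank Efficiency of Relay Mechanisms

A *fractional allocation* is a nonnegative function $\mu$ on (agent, bundle) pairs under which every agent has mass one and every item has total load one. It is *decomposable* if some lottery over allocations gives $x$ to $j$ with probability $\mu(j,x)$, for all $j$ and $x$.

With one category, all fractional allocations are decomposable by the Birkhoff–von Neumann theorem [3]. This fails with two categories [12]. The following substitute is enough for our purposes.

**Theorem 2.** *Fix $p\ge2$, $C\ge1$ and $\eta\in(0,1)$, and let $n$ be sufficiently large in terms of these constants. Let $F$ be a set of at most $(1-\eta)N$ (agent, bundle) pairs. If a fractional allocation $\mu$ vanishes on $F$ and satisfies*
$$\frac1{CN}\le\mu(e)\le\frac CN\qquad\text{for every }e\notin F,$$
*then $\mu$ is decomposable.*

The proof is in the appendix. We can now state our main positive result.

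**Theorem 3.** *Fix $p\ge2$ and $\varepsilon\in(0,1)$. For all $n\ge n_0(p,\varepsilon)$ and $1\le b\le(1-\varepsilon)(n-1)^{p-1}$, a relay mechanism $f$ exists, is sd-strategy-proof, and satisfies*
$$\operatorname{Risk}_b(f)\le\Big(\frac b{(n-1)^{p-1}}\Big)^n.$$

**Proof.** Fix a profile and write $\mu=\mu_P$. Every agent has mass one. By Proposition 2(3), all items have the same total load. The $n$ loads in a category add up to $n$, so $\mu$ is a fractional allocation.

Let $F$ be the set of pairs $(j,x)$ such that $x$ is $b$-bad for $j$. Then $|F|=nb\le(1-\varepsilon)N$. Since $\theta\le1-\varepsilon$, we have $N/2\le N-b\le Z\le N/\varepsilon$.

Each pair outside $F$ receives weight one in the relay that its agent starts. By Proposition 2(2), it receives weight at most $\sum_t\theta^t\le1/\varepsilon$ in total. Thus
$$\frac\varepsilon N\le\mu(e)\le\frac2{\varepsilon N}\qquad(e\notin F).\tag{4}$$
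A pair in $F$ receives weight only when its agent is last. Using $nK\le N-n^{p-1}\le N-b$, we get
$$\tau:=\sum_{e\in F}\mu(e)\le\frac{nb\,\theta^{n-1}}{N-b}\le\theta^n.\tag{5}$$

For each $e\in F$, there is an allocation $X_e$ that contains $e$ and no other pair of $F$. Indeed, if the remaining items are allocated uniformly at random to the remaining agents, the expected number of further pairs of $F$ is at most $(n-1)b/(n-1)^p=\theta<1$. Define
$$\mu'=\frac1{1-\tau}\Big(\mu-\sum_{e\in F}\mu(e)\,\mathbf 1_{X_e}\Big).$$
This function vanishes on $F$, and all its masses and total loads equal one.

For large $n$ we have $\tau\le(1-\varepsilon)^n\le\varepsilon/(2N)$. By (4), the values of $\mu'$ outside $F$ then lie between $\varepsilon/(2N)$ and $4/(\varepsilon N)$. Theorem 2, with $C=4/\varepsilon$ and $\eta=\varepsilon$, shows that $\mu'$ is decomposable.

Let $f(P)$ choose each $X_e$ with probability $\mu(e)$, and otherwise draw from a decomposition of $\mu'$. Its marginals are exactly $\mu$, so $f$ is a relay mechanism. Since $Z$ does not depend on the reports, Proposition 2(4) shows that $f$ is sd-strategy-proof. Some agent receives a $b$-bad bundle with probability $\tau$, and (5) completes the proof. ∎

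Relabeling the agents and the items within each category uniformly at random makes the mechanism anonymous and category-wise neutral. This preserves sd-strategy-proofness and the risk bound.

**Corollary 2.** *Fix $p\ge2$ and $\gamma>0$. For $1\le b\le n^{p-1-\gamma}$, the infimum of the $b$-risk is $n^{-\Theta(n)}$ as $n\to\infty$, both over sd-strategy-proof mechanisms and over all truthful mechanisms.*

**Proof.** Theorem 1 gives the lower bound $n^{-(2p+o(1))n}$, and Theorem 3 gives the upper bound $n^{-(\gamma-o(1))n}$. ∎

The risk in Theorem 3 comes entirely from the last position of each relay. If there are spare items, that position can be given to a fictitious agent.

**Theorem 4.** *Fix $p\ge2$ and $\varepsilon\in(0,1)$, and let $n$ be sufficiently large. Suppose that $n-1$ agents must each receive one item from each of $p$ categories of $n$ items. For every $1\le b\le(1-\varepsilon)(n-1)^{p-1}$, there is an sd-strategy-proof mechanism with $b$-risk zero.*

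**Proof.** Add a fictitious agent $n$, who will hold the unused items. Run the relay along each cyclic shift of $(1,\dots,n-1)$ followed by $n$. Each real agent keeps mass
$$Z'=Z-G\theta^{n-1}\in[N/2,\ N/\varepsilon].$$
She keeps no weight on her $b$-bad bundles, and weight between $1$ and $1/\varepsilon$ on every other bundle.

Agent $n$ keeps mass $(n-1)G\theta^{n-1}$, with weight at most $(n-1)\theta^{n-1}=o(1)$ on each bundle. Give her the additional balanced function $c\,\mathbf 1_{\mathfrak D}$, where $c$ is chosen to bring her mass to $Z'$. For large $n$, we have $1/4\le c\le1/\varepsilon$.

Dividing all weights by $Z'$ gives a fractional allocation. It satisfies the hypotheses of Theorem 2 with $C=4/\varepsilon$, $\eta=\varepsilon$, and $F$ the set of $b$-bad pairs of the real agents. Any decomposition of it avoids $F$. Proposition 2(4) again gives sd-strategy-proofness. ∎

This guarantee is asymptotically within a factor of two of the best possible, even without incentive constraints. To see this, fix two items of one category and let everyone rank last the $2n^{p-1}$ bundles that contain one of them. Some agent must receive such a bundle.

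By comparison, the last agent in a serial dictatorship chooses among $2^p$ bundles, and these may be her $2^p$ worst. Every lottery over serial dictatorships therefore has positive $2^p$-risk in this setting.

## 6. Summary and Future Work

With unrestricted preferences, truthfulness alone rules out every nontrivial egalitarian rank guarantee that holds with certainty in a basic CDAP. For a fixed number of categories and many agents, relay mechanisms recover nearly the best feasible guarantee with exponentially small risk. With one spare item per category, they provide the same guarantee with no risk.

Several questions remain open. When $b$ is a fixed fraction of $n^{p-1}$, our bounds on the risk are $n^{-O(n)}$ and $e^{-\Omega(n)}$, and we do not know which is closer to the truth. Our positive results do not cover small $n$, or $p$ growing with $n$. They also use complete rankings, and we have not shown that the lotteries can be sampled efficiently. Finally, with one spare item per category, can a deterministic strategy-proof mechanism exclude more than $2^p-1$ bundles for every agent?

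## Appendix: Proof of Theorem 2

Regard the agents and items as vertices, and each (agent, bundle) pair as an edge with $p+1$ vertices. Allocations are the perfect matchings of this hypergraph. A fractional allocation has total weight one at every vertex.

Call a fractional allocation $\nu$ *admissible* if it vanishes on $F$ and $\nu(e)\le2C/N$ for all $e$. The proof has three steps.

- **Step 1** analyzes a random greedy matching with rates $\nu$.
- **Step 2** completes this matching to an allocation whose marginals approximate $\nu$ on every edge.
- **Step 3** removes the approximation error by iteration.

All $o(1)$ terms are as $n\to\infty$. They are uniform over $F$, admissible $\nu$, edges, and vertex sets of any fixed size.

**Step 1: a random greedy matching.** Start with the empty matching. In continuous time, add each edge $e$ that is disjoint from the current matching at rate $\nu(e)$. Let $M_t$ be the matching at time $t$. Call a vertex set *free* at time $t$ if it is disjoint from all edges of $M_t$. Put
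$$g(t)=(1+pt)^{-1/p},\qquad\text{so that }g(0)=1\text{ and }g'=-g^{p+1}.$$

**Claim 1.** *Fix $T>0$ and $k\ge0$. For every set $S$ of $k$ vertices,*
$$\Pr[S\text{ is free at time }T]=g(T)^k+o(1).\tag{6}$$
*For every edge $e$ disjoint from $S$,*
$$\Pr[e\in M_T\text{ and }S\text{ is free at time }T]=\nu(e)\big((1-g(T))\,g(T)^k+o(1)\big).\tag{7}$$

**Proof.** We first record a uniqueness fact. Suppose that measurable functions $d_k:[0,T]\to[0,B]$, for $k\ge0$, satisfy
$$d_k(t)\le k\int_0^td_{k+p}(u)\,du.\tag{8}$$
Then they all vanish. Indeed, suppose they vanish on $[0,t_0]$, as they do for $t_0=0$. Iterating (8) $m$ times gives
$$d_k(t_0+s)\le B\,k(k+p)\cdots(k+(m-1)p)\,\frac{s^m}{m!}.$$
For $s<1/p$, this tends to zero as $m\to\infty$. Finitely many such extensions cover $[0,T]$.

Let $q_S(t)=\Pr[S\text{ is free at time }t]$. Then $q_S(0)=1$, and
$$q_S'=-\sum_{e':\,e'\cap S\ne\emptyset}\nu(e')\,q_{S\cup e'}.$$
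Two distinct vertices lie together in at most $n^{p-1}$ edges, whose total weight is at most $2C/n$. Consequently, the edges meeting $S$ at least twice have total weight $O(1/n)$. Those meeting $S$ exactly once have total weight $k-O(1/n)$, and for these $|S\cup e'|=k+p$.

Compare the equation for $q_S$ with $(g^k)'=-kg^{k+p}$, and set
$$d_k(t)=\limsup_{n\to\infty}\ \sup_{F,\,\nu,\,|S|=k}|q_S(t)-g(t)^k|.$$
Integrating the two equations and applying the reverse Fatou lemma gives (8), with $B=1$. This proves (6).

For (7), we may assume $\nu(e)>0$. Let
$$q_{e,S}(t)=\frac{\Pr[e\in M_t\text{ and }S\text{ is free at time }t]}{\nu(e)}.$$
Then $0\le q_{e,S}(t)\le t$, and
$$q_{e,S}'=q_{S\cup e}-\sum_{e':\,e'\cap S\ne\emptyset,\ e'\cap e=\emptyset}\nu(e')\,q_{e,S\cup e'}.$$
By (6), the first term is $g^{k+p+1}+o(1)$. The edges meeting both $S$ and $e$ have total weight $O(1/n)$, so the previous weight estimates still apply to the sum.

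The functions $y_k=(1-g)g^k$ satisfy $y_k(0)=0$ and $y_k'=g^{k+p+1}-ky_{k+p}$. Hence the limiting uniform errors between $q_{e,S}$ and $y_k$ also satisfy (8), now with $B=T+1$. They vanish, which proves (7). ∎

**Step 2: completing the matching.**

**Claim 2.** *Fix $\gamma>0$. For sufficiently large $n$ and every admissible $\nu$, there is a decomposable $\nu'$ that vanishes on $F$ and satisfies $|\nu'(e)-\nu(e)|\le\gamma/N$ for every edge $e$.*

**Proof.** Run the process until a large fixed time $T$, to be chosen below. Write $g=g(T)$ and $\beta=2^{p+1}g$. Let $\ell$ be the number of free agents, which is also the number of free items in each category. Let $\Phi$ be the number of free edges in $F$. Call the run *good* if
$$\ell\ge gn/2\qquad\text{and}\qquad\Phi\le\tfrac12(gn/2)^p.$$

By (6), applied to sets of sizes $1$, $2$ and $p+1$,
$$\mathbb E\ell=(g+o(1))n,\qquad\operatorname{Var}\ell=o(n^2),\qquad\mathbb E\Phi\le(g^{p+1}+o(1))N.$$
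By the inequalities of Chebyshev and Markov, the run is good with probability at least $1-\beta-o(1)$.

The same bound holds conditionally on $e\in M_T$, for any edge with $\nu(e)>0$. Indeed, by (7), a set $S$ of fixed size that is disjoint from $e$ is conditionally free with probability $g^{|S|}+o(1)$. A set that meets $e$ is not free. So the three moment estimates remain valid.

We now produce an allocation that avoids $F$.

- *The run is good.* A uniformly random perfect matching of the free vertices contains any given free edge with probability $\ell^{-p}$. It therefore avoids $F$ with probability at least $1/2$. Condition on its avoiding $F$, and add it to $M_T$. Each free edge is added with probability at most $2\ell^{-p}\le2^{p+1}/(g^pN)$.
- *The run is not good.* Discard $M_T$ and choose uniformly among all allocations that avoid $F$. An unconditioned uniform allocation avoids $F$ with probability at least $1-|F|/N\ge\eta$. So each edge is chosen with probability at most $1/(\eta N)$.

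Let $\nu'$ be the marginals of the resulting allocation. Edges of $M_T$ are retained in good runs. By (7) with $S=\emptyset$ and the conditional bound above,
$$\nu'(e)\ge\nu(e)\big(1-g-\beta-o(1)\big).$$
An edge in the output comes from $M_T$, from the completion of a good run, or from the replacement of a run that is not good. Using (6) for the second case,
$$\nu'(e)\le\nu(e)(1+o(1))+(g^{p+1}+o(1))\frac{2^{p+1}}{g^pN}+\frac{\beta+o(1)}{\eta N}.$$
Together these bounds give
$$N|\nu'(e)-\nu(e)|\le2C(g+\beta)+\beta+\beta/\eta+o(1).$$
Choose $T$ so that the terms other than $o(1)$ add up to at most $\gamma/2$, and then take $n$ large. ∎

**Step 3: an exact decomposition.** We use the successive approximation argument familiar from the open mapping theorem [6]. Let $E$ be the set of real functions $d$ on edges that vanish on $F$, have total weight zero at every vertex, and satisfy $|d(e)|\le1/(CN)$ for all $e$. By the hypotheses on $\mu$, the function $\mu+d$ is admissible for every $d\in E$.

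Take $n$ large enough for Claim 2 with $\gamma=1/(2C)$, and set $d_0=0$. Given $d_i\in E$, let $\nu_i$ be the decomposable approximation to $\mu+d_i$ provided by the claim. Define
$$d_{i+1}=2(\mu+d_i-\nu_i).$$
This function vanishes on $F$, has total weight zero at every vertex, and is bounded in absolute value by $1/(CN)$. So $d_{i+1}\in E$, and the construction continues indefinitely.

Since $\nu_i=\mu+d_i-d_{i+1}/2$ and the $d_i$ are bounded, telescoping gives
$$\mu=\sum_{i=0}^\infty2^{-i-1}\nu_i.$$
The decomposable fractional allocations form a closed convex set, namely the convex hull of the finitely many allocations. This set contains every $\nu_i$, so it contains $\mu$. ∎
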